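\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calF}{\mathcal{F}}
\DeclareMathOperator{\TVD}{TVD}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}

\title{How Many Imperfect Shuffles Make a Perfect One?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A $\gamma$-imperfect shuffler is a random permutation of $n$ messages whose probabilities change by a factor of at most $e^\gamma$ under a swap. We ask how many independent imperfect shufflers must be placed in series to obtain a uniform one. For fixed $\gamma$, we show that the worst-case distance from uniform after $k$ of them is
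\[\Theta\left(\min\left\{1,\ \sqrt n\,\tanh^k(\gamma/4)+\tanh^k(\gamma/2)\right\}\right).\]
There is a cutoff at depth $\frac{\log n}{2\log\coth(\gamma/4)}$, and we find its exact limit profile. The same depth is the threshold for preserving the differential privacy of all shuffle protocols with $n^{o(1)}$ messages per user. When $\gamma$ grows with $n$, the cutoff persists if and only if $e^\gamma=o(\log^2n)$.
\end{abstract}

\section{Introduction}
Differential privacy (DP) limits how much the output of a computation can depend on the data of one user.

\begin{definition}[Differential privacy \cite{DMNS06,DKMMN06}]
A randomized algorithm $\mathcal A$ is $(\eps,\delta)$-DP if $\Pr[\mathcal A(x)\in E]\le e^\eps\Pr[\mathcal A(x')\in E]+\delta$ for every event $E$ and all datasets $x,x'$ that differ in the input of one user.
\end{definition}

In the shuffle model of DP \cite{BEM17,CSUZZ19}, an analyzer receives the users' messages in a uniformly random order. A real system may only approximate this order, for instance when it relies on random transmission delays. Ghazi, Kumar, Manurangsi, Nelson and Zhou \cite{GKMNZ23} introduced the imperfect shuffle model to describe such systems, and proved that the split-and-mix protocol for summation remains private in it.

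In this paper, we study whether the shuffler itself can be repaired. Anonymity systems have long routed messages through several mixes in series \cite{Chaum81}. If one of the mixes is perfect, so is the result. We ask what happens when none of them is.

\subsection{Model and Motivation}
A permutation $\pi$ of $[n]$ sends the message in position $i$ to position $\pi(i)$. Let $\pi^{ij}$ be $\pi$ with the values $\pi(i)$ and $\pi(j)$ exchanged.

\begin{definition}[Imperfect shuffler \cite{GKMNZ23}]
For $\gamma>0$, a random permutation $\calS$ is $\gamma$-imperfect if $\Pr[\calS=\pi]\le e^\gamma\Pr[\calS=\pi^{ij}]$ for all $\pi$ and all $i\ne j$.
\end{definition}

\begin{definition}[Cascade]
A $(\gamma,k)$-cascade is a composition $\calS_k\circ\dots\circ\calS_1$ of independent $\gamma$-imperfect shufflers, whose laws may differ. We call $k$ its depth. Let $D(n,\gamma,k)$ be the largest total variation distance between a $(\gamma,k)$-cascade and the uniform permutation $\calU$ of $[n]$.
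\end{definition}

Throughout, $n\ge2$, $k\ge1$, logarithms are natural, and
\[\theta=e^\gamma,\qquad \alpha=\tanh\frac\gamma4=\frac{\sqrt\theta-1}{\sqrt\theta+1},\qquad \beta=\tanh\frac\gamma2=\frac{\theta-1}{\theta+1},\qquad k^*=\frac{\log n}{2\log(1/\alpha)}.\]

Two examples show how a cascade can fail to mix. The \emph{sign shuffler} outputs $\pi$ with probability $(1+\beta\,\mathrm{sgn}\,\pi)/n!$. It leaks a single noisy bit. A cascade of $k$ copies has law $(1+\beta^k\,\mathrm{sgn}\,\pi)/n!$, so
\begin{equation}\label{eq:sign}
D(n,\gamma,k)\ge\beta^k/2.
\end{equation}
The \emph{two-block shuffler} $\calB$ outputs $\pi$ with probability proportional to $\theta^{-|\pi(A)\setminus A|}$, where $A=\{1,\dots,\lfloor n/2\rfloor\}$. It describes a network in which early messages tend to stay early. It leaks a little about every message, but this leakage decays at the faster rate $\alpha<\beta$.

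A general imperfect shuffler need not have any symmetry, and it may bias any Lipschitz function of the permutation. Moreover, each stage can be chosen to preserve what the earlier stages leaked. One might therefore expect much worse examples.

\subsection{Our Contributions}
We show that these two examples determine the worst case at every depth.

\begin{theorem}\label{thm:main}
Fix $\gamma>0$. For all $n\ge2$ and $k\ge1$,
\[D(n,\gamma,k)=\Theta_\gamma\left(\min\left\{1,\ \sqrt n\,\alpha^k+\beta^k\right\}\right).\]
\end{theorem}

The distance falls from nearly $1$ to nearly $0$ within a bounded number of stages around $k^*$. For $\gamma=1$, this depth is about $0.36\log n$. We also determine the exact shape of the transition. Let $\Phi$ be the standard normal distribution function.

\begin{theorem}\label{thm:profile}
Fix $\gamma>0$. As $n\to\infty$, uniformly in $k\ge1$,
\[D(n,\gamma,k)=2\Phi\left(\tfrac12\sqrt n\,\alpha^k\right)-1+o(1).\]
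A cascade of two-block shufflers attains this value up to $o(1)$.
\end{theorem}

Next we let $\gamma$ be large. Let $k_\delta(n,\gamma)$ be the least $k$ with $D(n,\gamma,k)\le\delta$. A sequence $(\gamma_n)$ has \emph{cutoff} if $k_\delta(n,\gamma_n)/k_{\delta'}(n,\gamma_n)\to1$ for all fixed $\delta,\delta'\in(0,1)$.

\begin{theorem}\label{thm:large}
For all $n\ge2$, $\gamma\ge1$ and $0<\delta\le1/4$, with absolute implied constants,
\[k_\delta(n,\gamma)=\Theta\left(e^{\gamma/2}\log n+e^\gamma\log\tfrac1\delta\right).\]
A sequence $\gamma_n\ge1$ has cutoff if and only if $e^{\gamma_n}=o(\log^2n)$. In that case $k_\delta=(1+o(1))k^*$ for every fixed $\delta\in(0,1)$.
\end{theorem}

Finally, we return to privacy. As in \cite{GKMNZ23}, an $m$-message protocol has $m$ parallel rounds. Each user sends one message per round, and each round has its own independent shuffler. Users have independent randomness and may know their own index. Since privacy concerns one user at a time, one could hope that it needs much less depth than global mixing. For general protocols this is false.

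\begin{theorem}\label{thm:privacy}
Fix $\gamma>0$.
\begin{enumerate}
\item[(a)] There is a constant $C_\gamma$ such that the following holds whenever $k\ge3$, $0<\delta\le1/2$ and
\[\eta:=C_\gamma\left(\sqrt n\,\alpha^k+\beta^k\right)\sqrt{m\log(1/\delta)}\le1.\]
Every $m$-message protocol that is $(\eps,\delta)$-DP with uniform shufflers is $(\eps+\eta,5e^\eps\delta)$-DP with $(\gamma,k)$-cascades.
\item[(b)] There is a protocol on one-bit inputs, with $n^{o(1)}$ messages of $n^{o(1)}$ bits per user, that is $(0,n^{-\omega(1)})$-DP with uniform shufflers. If it is run with two-block cascades of depth $k$, where $k^*-k\to\infty$, then the analyzer recovers the input of the first user with probability $1-o(1)$.
\end{enumerate}
\end{theorem}

Thus, when $m$ and $\log(1/\delta)$ are $n^{o(1)}$, depth $(1+o(1))k^*$ is necessary and sufficient to replace the perfect shuffler in every protocol.

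\subsection{Overview of our Techniques}
\paragraph{From permutations to one message.}
We expose the paths of the messages one at a time. After any number of paths have been exposed, the remaining messages still pass through a $(\gamma,k)$-cascade. This reduces the upper bounds to estimating the singular values of the matrix $M_{ij}=\Pr[\calS(i)=j]$, for shufflers on each number $r\le n$ of messages.

\paragraph{Gaining a square root.}
The Birkhoff--Hopf theorem bounds singular values in terms of the cross-ratios $M_{ij}M_{i'j'}/(M_{ij'}M_{i'j})$. These are at most $\theta^2$, which gives the rate $\beta$. Using only this rate would overestimate $k^*$ by a factor of order $e^{\gamma/2}$. The cross-ratios can equal $\theta^2$, as they do when $\pi$ has weight $\theta^{\mathrm{cycles}(\pi)}$.

The situation improves once positions are grouped into large blocks and we count the messages traveling between blocks. A single swap changes all four counts in a cross-ratio, at the price of a single factor $\theta$. With high probability, the cross-ratios of the counts are therefore at most $(1+o(1))\theta$. This gives the rate $\alpha$ whenever many messages remain. Only the last few messages exposed can contribute the slower rate $\beta$.

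\paragraph{There is only one slow direction.}
For Theorem~\ref{thm:profile}, we must also rule out several singular values near $\alpha$. We prove the Birkhoff--Hopf inequality with a remainder term, which forces a nearly extremal vector to be nearly two-valued. This cannot hold throughout a two-dimensional space of mean-zero vectors. A martingale central limit theorem then gives an upper bound that matches the two-block shuffler.

\subsection{Preliminaries}
For $f,g\in\mathbb R^n$, let $\langle f,g\rangle=\frac1n\sum_if_ig_i$, $\|f\|^2=\langle f,f\rangle$ and $\osc(f)=\max f-\min f$. Let $J$ be the matrix with all entries $1/n$. For a doubly stochastic matrix $M$, let $s_1(M)\ge s_2(M)\ge\cdots$ be the singular values of $M-J$. They are at most $1$, and singular vectors for nonzero values have mean zero. The \emph{marginal matrix} of a shuffler is $M_{ij}=\Pr[\calS(i)=j]$. Let $\rho_n$ and $\rho'_n$ be the suprema of $s_1(M)$ and $s_2(M)$ over all $\gamma$-imperfect shufflers on $[n]$.

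\begin{fact}\label{fact:basic}
Let $\calS$ be $\gamma$-imperfect with marginal matrix $M$. Two entries in the same row or column of $M$ are within a factor $\theta$, so $\frac1{\theta n}\le M_{ij}\le\frac\theta n$. Conditioned on the images of some positions, the bijection between the remaining positions and the remaining images is $\gamma$-imperfect, under any labeling of these two sets.
\end{fact}
\begin{proof}
Composing with a fixed transposition maps $\{\pi:\pi(i)=j\}$ bijectively to $\{\pi:\pi(i')=j\}$, or to $\{\pi:\pi(i)=j'\}$. Conditioning preserves the ratios between the probabilities of the surviving permutations.
\end{proof}

\begin{fact}[\cite{VM82}]\label{fact:hyper}
A hypergeometric random variable is distributed as a sum of independent Bernoulli variables. Consequently, the same is true after the probability of each value $y$ is reweighted by $\theta^{-y}$.
\end{fact}

\begin{fact}[Martingale central limit theorem \cite{HH80}]\label{fact:clt}
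Consider a sequence of finite martingales started at $0$. If their increments are uniformly $o(1)$ and the sum of their conditional variances is deterministic and tends to $\lambda^2$, then their final values converge in law to $N(0,\lambda^2)$.
\end{fact}

We also use H\"older's inequality for Schatten norms and Ky Fan's maximum principle \cite{Bhatia97}.

\subsection{Related Work}
Ghazi et al.\ \cite{GKMNZ23} prove that composing a $\gamma$-imperfect shuffler with an independent shuffler leaves it $\gamma$-imperfect. They do not consider whether it improves. They also ask for a general way to transfer privacy from the perfect model, and Theorem~\ref{thm:privacy} answers the version of that question for cascades. We know of no earlier mixing bound for compositions of arbitrary imperfect shufflers. General amplification theorems such as \cite{MPR07} bound the distance of a composition by twice the product of the two distances. They give nothing here, since one imperfect shuffler can be at distance $1-o(1)$ from uniform.

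The closest mixing results concern the Bernoulli--Laplace urn with a linear number of exchanges per step. The two-block shuffler is such an urn, with a random number of exchanges. Nestoridi and White \cite{NW19} proved the second-moment lower bound that we adapt. Alameda et al.\ \cite{ABB22} proved cutoff, and Griffin et al.\ \cite{GHH23} obtained a constant window. Olesker-Taylor and Schmid \cite{OS24} found a Gaussian profile for the urn with one exchange per step. These works analyze specific chains, whereas our upper bounds hold for every sequence of imperfect shufflers.

Exposing cards one at a time is a known technique \cite{Morris09,HMR12}, and our reduction is close to the chi-squared method \cite{DHT17}. The contraction coefficient is due to Birkhoff and Hopf \cite{Birkhoff57,Hopf63}, and the block estimate uses the switching method \cite{McKay81}. Theorem~\ref{thm:privacy}(b), and no other result here, relies on the additive randomized encodings of Bitansky, Erabelli, Garg and Ishai \cite{BEGI25}.

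\section{A Reduction to a Single Message}
In this section, we bound the likelihood ratio of a cascade in terms of $\rho_r$ and $\rho'_r$. Let $\pi$ be uniform under $\bP$ and a $(\gamma,k)$-cascade under $\bQ$. Under both measures, let $I_1,\dots,I_n$ be an independent uniform ordering of $[n]$. Let $\calF_j$ be generated by $I_1,\pi(I_1),\dots,I_j,\pi(I_j)$, and let $L=d\bQ/d\bP$. Define
\[v_r=\min\left\{r\rho_r^{2k},\ \ \theta\rho_r^{2k-2},\ \ \rho_r^{2k}+\theta(\rho'_r)^{2k-2}\right\},\qquad V=\sum_{r=2}^nv_r.\]

\begin{lemma}\label{lem:expose}
The density of $\bQ$ with respect to $\bP$ on $\calF_j$ is $\prod_{i\le j}(1+\xi_i)$, where $\xi_j$ is $\calF_j$-measurable and, for $r=n-j+1\ge2$,
\[\E_{\bP}[\xi_j\mid\calF_{j-1}]=0,\qquad \E_{\bP}[\xi_j^2\mid\calF_{j-1}]\le v_r,\qquad |\xi_j|\le\theta\rho_r^{k-2}\quad\text{if }k\ge2.\]
Consequently, $\E_{\bP}[(L-1)^2]\le e^V-1$ and $D(n,\gamma,k)\le\sqrt V$.
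\end{lemma}
\begin{proof}
Let $W_{ih}=\bQ[\pi(i)=h\mid\calF_{j-1}]$, where $i$ ranges over the $r$ unexposed messages and $h$ over the $r$ free final positions. The chain rule gives the density, with $\xi_j=rW_{I_j,\pi(I_j)}-1$. Under $\bP$, the pair $(I_j,\pi(I_j))$ is conditionally uniform on its $r^2$ possible values. So $\xi_j$ has conditional mean $0$ and conditional second moment $\|W-J\|_F^2$, where $J$ is now $r\times r$.

Condition further on all intermediate positions of the exposed messages. This imposes a separate condition on each stage, so the stages remain independent. By Fact~\ref{fact:basic}, each is $\gamma$-imperfect on the remaining $r$ positions. Hence $W-J$ is a convex combination of matrices
\[M_1\cdots M_k-J=(M_1-J)\cdots(M_k-J),\]
where each $M_t$ is the marginal matrix of a $\gamma$-imperfect shuffler on $[r]$. It suffices to bound such a product.

The squares of the entries in any row or column of $M_t-J$ sum to at most $\theta/r$. For $k\ge2$, each entry of the product is therefore at most $\frac\theta r\rho_r^{k-2}$ in absolute value. Also $\sum_ps_p(M_t)^2\le\theta$, so H\"older's inequality gives
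\[\|(M_1-J)\cdots(M_k-J)\|_F^2\le\max_t\sum_ps_p(M_t)^{2k}\le v_r.\]
Finally, $L=\prod_{j<n}(1+\xi_j)$, so $\E_{\bP}[L^2]\le\prod_r(1+v_r)\le e^V$. The total variation distance is at most $\min\{1,\frac12\sqrt{e^V-1}\}\le\sqrt V$.
\end{proof}

\section{Mixing and Privacy of Cascades}
In this section, we state two structural results and derive the main theorems from them. The first is proved in Section~\ref{sec:spectrum}.

\begin{theorem}\label{thm:spectrum}
There are absolute constants $C,c>0$ such that for all $\gamma>0$ and $n\ge2$:
\begin{enumerate}
\item[(a)] $\rho_n\le\beta$.
\item[(b)] $\rho_n\le\alpha+C\alpha^{-1}\sqrt\theta\,n^{-1/20}$.
\item[(c)] $\rho'_n\le\alpha'$ whenever $n\ge n_0$, where $\alpha'\in(0,\alpha)$ and $n_0$ depend only on $\gamma$.
\item[(d)] $\rho_n\le1-c\min\{n/\theta,1/\sqrt\theta\}$.
\end{enumerate}
\end{theorem}

The second is proved in Appendix~\ref{app}. Let $\calB^{(k)}$ be a cascade of $k$ two-block shufflers, and put
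\[a=\lfloor n/2\rfloor,\qquad N=\frac{a(n-a)}n,\qquad Y(\pi)=|\pi(A)\setminus A|,\qquad T(\pi)=\sqrt n\left(1-\frac{Y(\pi)}N\right).\]
A swap changes $Y$ by at most $1$, so $\calB$ is $\gamma$-imperfect.

\begin{lemma}\label{lem:block}
There is $\bar\alpha\in[0,1]$ with $|\bar\alpha-\alpha|=O(1/n)$, uniformly in $\gamma$, such that:
\begin{enumerate}
\item[(a)] $T(\calB^{(k)})$ has mean $\sqrt n\,\bar\alpha^k$ and variance at most $7$.
\item[(b)] $T(\calU)$ has mean $0$, variance at most $2$ and fourth moment $O(1)$. It converges in law to $N(0,1)$.
\item[(c)] If $\gamma$ is fixed, $n\to\infty$ and $\sqrt n\,\alpha^k\to\lambda\in(0,\infty)$, then $T(\calB^{(k)})$ converges in law to $N(\lambda,1)$.
\end{enumerate}
\end{lemma}

Chebyshev's inequality, applied to the event $T>\frac12\sqrt n\,\bar\alpha^k$, gives
\begin{equation}\label{eq:cheb}
\TVD(\calB^{(k)},\calU)\ge1-\frac{36}{n\bar\alpha^{2k}}.
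\end{equation}

\subsection{Fixed Distortion}
In this subsection, implied constants may depend on $\gamma$.

\begin{lemma}\label{lem:sum}
Both $\sum_{r=2}^n\rho_r^{2k}$ and $V$ are at most $(1+O(1/k))\,n\alpha^{2k}+O(\beta^{2k})$.
\end{lemma}
\begin{proof}
By Theorem~\ref{thm:spectrum}, there is $r_0=r_0(\gamma)$ such that $\rho_r^2\le\alpha\beta$ and $\rho'_r\le\alpha'$ for $r>r_0$. In the first sum, the terms with $r\le r_0$ contribute at most $r_0\beta^{2k}$. Those with $r_0<r\le k^{40}$ contribute at most $k^{40}(\alpha\beta)^k=O(\beta^{2k})$. Each remaining term is at most $\alpha^{2k}(1+O(k^{-2}))^{2k}=(1+O(1/k))\alpha^{2k}$.

To bound $V$, we add the terms $\theta(\rho'_r)^{2k-2}$. Each is $O(\beta^{2k})$ if $r\le r_0$, and $O(\alpha^{2k}/k)$ otherwise.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound follows from Lemmas~\ref{lem:expose} and~\ref{lem:sum}. For the lower bound, let $\lambda=\sqrt n\,\alpha^k$. By \eqref{eq:sign}, we may assume $\lambda\ge C_0\beta^k$ for a large constant $C_0$. Then $n$ is large and $k=O(\log n)$, so $\sqrt n\,\bar\alpha^k\ge\lambda/2$. If $\lambda\ge20$, then \eqref{eq:cheb} gives $D\ge1/2$.

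Otherwise $V=O(\lambda^2)=O(1)$, so the likelihood ratio $L$ of $\calB^{(k)}$ satisfies $\E_{\bP}[(L-1)^2]=O(\lambda^2)$. For any $R>0$, split according to whether $|T|\le R$ and apply the Cauchy--Schwarz inequality:
\[\frac\lambda2\le\E_{\bP}[(L-1)T]\le R\,\E_{\bP}|L-1|+\frac1R\sqrt{\E_{\bP}[(L-1)^2]\,\E_{\bP}[T^4]}\le2RD+O(\lambda/R).\]
Taking $R$ to be a large constant gives $D=\Omega(\lambda)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:profile}]
By passing to subsequences, it suffices to treat depths $k=k(n)$ with $\sqrt n\,\alpha^k\to\lambda\in[0,\infty]$. The case $\lambda=0$ forces $k\to\infty$ and follows from Theorem~\ref{thm:main}. The case $\lambda=\infty$ follows from \eqref{eq:cheb}. So let $0<\lambda<\infty$. By Lemma~\ref{lem:block}, the event $T>\lambda/2$ shows that $\TVD(\calB^{(k)},\calU)\ge2\Phi(\lambda/2)-1-o(1)$.

For the upper bound, take any cascade and work under $\bP$. Since $k\to\infty$, we have $V\le\lambda^2+o(1)$. Since $\rho_r\le\beta$, all $v_r$ and $|\xi_j|$ are uniformly $o(1)$. We add noise to make the total conditional variance deterministic. Let $\tilde v_r=v_r+(\lambda^2-V)_+/(n-1)$, so that $\sum_r\tilde v_r\to\lambda^2$. Using fresh independent uniform signs, set
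\[\xi'_j=\pm\sqrt{\tilde v_{n-j+1}-\E[\xi_j^2\mid\calF_{j-1}]},\qquad L'=\prod_{j<n}(1+\xi_j)(1+\xi'_j).\]
Averaging $L'$ over the signs gives $L$. By Jensen's inequality, the total variation distance $\E[(1-L)_+]$ is at most $\E[(1-L')_+]$.

By Fact~\ref{fact:clt}, $\sum_j(\xi_j+\xi'_j)$ converges in law to $N(0,\lambda^2)$. The difference $\sum_j(\xi_j^2+(\xi'_j)^2)-\sum_r\tilde v_r$ is a sum of martingale increments with total variance at most $\sum_j\E[\xi_j^4]=o(1)$. A Taylor expansion now shows that $\log L'$ converges in law to $\lambda Z-\lambda^2/2$, with $Z$ standard normal. Hence
\[\E[(1-L')_+]\to\E\left[(1-e^{\lambda Z-\lambda^2/2})_+\right]=2\Phi(\lambda/2)-1.\qedhere\]
\end{proof}

\subsection{Growing Distortion}
\begin{proof}[Proof of Theorem~\ref{thm:large}]
For $\gamma\ge1$, we have $\alpha=\Omega(1)$, $\log(1/\beta)=\Theta(1/\theta)$ and $k^*=\Theta(\sqrt\theta\log n)$. Theorem~\ref{thm:spectrum}(d) gives $v_r\le r(e^{-2ckr/\theta}+e^{-2ck/\sqrt\theta})$. So for $k\ge\theta/c$ and any $R$,
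\begin{equation}\label{eq:head}
\sum_{2\le r\le R}v_r\le O(e^{-ck/\theta})+R^2e^{-2ck/\sqrt\theta}.
\end{equation}
Taking $R=n$ and applying Lemma~\ref{lem:expose} proves the upper bound on $k_\delta$.

By \eqref{eq:sign}, $k_\delta=\Omega(\theta\log(1/\delta))$. This is the full lower bound if $n$ is bounded or $\theta\ge\log^2n$. Otherwise $k^*=O(\log^2n)$. For fixed $\zeta\in(0,1)$ and all $k\le(1-\zeta)k^*$, we then have $n\bar\alpha^{2k}\ge(1-o(1))n^\zeta$, and \eqref{eq:cheb} gives
\begin{equation}\label{eq:early}
D(n,\gamma,k)=1-o(1).
\end{equation}
Taking $\zeta=1/2$ completes the lower bound.

Now suppose $\theta=o(\log^2n)$, and let $k=\lceil(1+\zeta)k^*\rceil$ and $R=\log^{100}n$. Then $k/\theta\to\infty$ and $k/\sqrt\theta=\Omega(\log n)$, so \eqref{eq:head} is $o(1)$. For $r>R$, Theorem~\ref{thm:spectrum}(b) gives $\rho_r\le\alpha(1+O(\log^{-4}n))$. Since $k=O(\log^2n)$, we get $v_r\le\theta\rho_r^{2k-2}=O(\theta n^{-1-\zeta})$. Thus $V\to0$. Together with \eqref{eq:early}, this proves cutoff at $k^*$.

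If instead $\theta=\Omega(\log^2n)$ along a subsequence, then along it $k_{1/4}=O(\theta)$, while $k_\delta=\Omega(\theta\log(1/\delta))$. For a small enough fixed $\delta$ the ratio exceeds $2$, so there is no cutoff.
\end{proof}

\subsection{The Threshold for Privacy}
\begin{proof}[Proof of Theorem~\ref{thm:privacy}(a)]
We argue as in advanced composition \cite{DRV10}. Apply Lemma~\ref{lem:expose} to the $m$ rounds in succession. The likelihood ratio of all $m$ permutations is $L=\prod_j(1+\xi_j)$, with deterministic bounds $|\xi_j|\le b_j$. By Lemma~\ref{lem:sum} at depth $k-2$,
\[B:=\sum_jb_j^2=m\theta^2\sum_{r=2}^n\rho_r^{2k-4}=O_\gamma\left(m(n\alpha^{2k}+\beta^{2k})\right).\]
For large enough $C_\gamma$, we have $B\le1/4$ and $B+\sqrt{2B\log(1/\delta)}\le\eta/2$. In particular $|\xi_j|\le1/2$, so $\sum_j\xi_j-B\le\log L\le\sum_j\xi_j$.

The conditional mean of $\xi_j$ is $0$ under $\bP$. Under $\bQ$ it is $\E_{\bP}[\xi_j^2\mid\calF_{j-1}]\le b_j^2$. The Azuma--Hoeffding inequality gives $\bP[\log L<-\eta/2]\le\delta$ and $\bQ[\log L>\eta/2]\le\delta$. Let $P_x$ and $Q_x$ be the laws of the analyzer's view on dataset $x$ under the two kinds of shuffling. For neighboring $x,x'$ and any event $E$,
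\[Q_x(E)\le e^{\eta/2}P_x(E)+\delta,\qquad P_x(E)\le e^\eps P_{x'}(E)+\delta,\qquad P_{x'}(E)\le e^{\eta/2}Q_{x'}(E)+\delta.\]
Chaining these proves the claim, because $1+e^{1/2}+e^{\eps+1/2}\le5e^\eps$.
\end{proof}

For the converse, we use the following consequence of \cite{BEGI25,IKOS06}, derived in Appendix~\ref{app}.

\begin{lemma}\label{lem:pairs}
Fix a function $F$ of two arguments from finite sets, and a public matching of users. There is a protocol with $n^{o(1)}$ rounds and $n^{o(1)}$-bit messages with the following properties on every input. With any shufflers, the analyzer learns the value of $F$ for every matched pair, except with probability $n^{-\omega(1)}$. With uniform shufflers, its view can be simulated from these values up to distance $n^{-\omega(1)}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:privacy}(b)]
Let $x$ be the input of user $1$. The other users ignore their inputs. User $1$ sets $u_1=x$, and each user $2\le i\le a$ draws a uniform bit $u_i$. Each user $i\le2a$ also draws a uniform bit $z_i$. In the first round, for each $i\le a$, users $i$ and $a+i$ send $(i,z_i)$ and $(i,z_{a+i})$. Idle users always send a dummy symbol. The other rounds apply Lemma~\ref{lem:pairs} to three matchings, to reveal
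\[u_i\oplus u_{i+1}\quad(i<a)\qquad\text{and}\qquad F_i=\begin{cases}u_i\oplus z_i&\text{if }z_i\ne z_{a+i},\\ \bot&\text{otherwise}\end{cases}\quad(i\le a).\]

\paragraph{Privacy with uniform shufflers.}
The view can be simulated from these values and the multisets $\{z_i,z_{a+i}\}$. The bits $u_i\oplus u_{i+1}$ are independent and uniform for either $x$. Given all the $u_i$ and the multisets, the values $F_i\ne\bot$ are independent uniform bits. So the input of the simulator has the same law for both values of $x$.

\paragraph{The attack.}
The analyzer computes $u_i\oplus x$ for all $i\le a$. Whenever $z_i\ne z_{a+i}$, it obtains $z_i\oplus x$ from $F_i$ and finds the position $p_i$ of the first-round message $(i,z_i\oplus x)$. If $\pi$ is the first-round permutation, then $p_i=\pi(i)$ when $x=0$, and $p_i=\pi(a+i)$ when $x=1$.

Let $\phi=\mathbf 1_A-a/n$, and let $Z$ be the sum of $\phi(p_i)$ over these indices $i$. Each $i\le a$ is included independently with probability $1/2$, and
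\[\sum_{i\in A}\phi(\pi(i))=-\sum_{i\notin A}\phi(\pi(i))=\frac{N\,T(\pi)}{\sqrt n}.\]
Given $\pi$, the statistic $Z$ therefore has mean $(-1)^xNT(\pi)/(2\sqrt n)+O(1)$ and variance at most $n$. When $k^*-k\to\infty$, Lemma~\ref{lem:block}(a) shows that $T(\pi)\to\infty$ in probability. Since $N=\Theta(n)$, the sign of $Z$ reveals $x$ with probability $1-o(1)$.
\end{proof}

\section{Spectrum of an Imperfect Shuffler}\label{sec:spectrum}
In this section, we prove Theorem~\ref{thm:spectrum}. We first treat matrices with bounded cross-ratios, and then reduce imperfect shufflers to such matrices. Part (d) needs a separate argument.

\subsection{Matrices with Bounded Cross-Ratios}
For $\vartheta>1$, call a doubly stochastic matrix $K$ \emph{$\vartheta$-bounded} if its entries are positive and $K_{ij}K_{i'j'}\le\vartheta K_{ij'}K_{i'j}$ for all indices. Let $\tau(\vartheta)=\frac{\sqrt\vartheta-1}{\sqrt\vartheta+1}=\tanh(\frac14\log\vartheta)$. We measure how far a vector is from being two-valued by
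\[w(g)=\frac1n\sum_j\dist\left(g_j,\{\min g,\max g\}\right).\]
Without the term $w(g)$, the next lemma is the Birkhoff--Hopf inequality.

\begin{lemma}\label{lem:hopf}
If $K$ is $\vartheta$-bounded, then its entries lie in $[\frac1{\vartheta n},\frac\vartheta n]$, and every $g\in\mathbb R^n$ satisfies
\[\osc(Kg)\le\tau(\vartheta)\left(\osc(g)-w(g)/\vartheta\right).\]
In particular, $s_1(K)\le\tau(\vartheta)$.
\end{lemma}
\begin{proof}
Let $p,q$ be two rows, let $x_j=p_j/q_j$, and let $\lambda=\min_jx_j$. The interval $[\lambda,\vartheta\lambda]$ contains every $x_j$. It also contains $1$, since both rows sum to $1$. Hence $1/\vartheta\le x_j\le\vartheta$. Since the columns sum to $1$, the entry bounds follow.

To bound $\sum_j(p_j-q_j)g_j$, we may assume that $p\ne q$, $\min g=-1$ and $\max g=1$. Then $u=1-\lambda$ and $v=\vartheta\lambda-1$ are positive. Let $\psi$ be the affine function with $\psi(\lambda)=u$ and $\psi(\vartheta\lambda)=v$. By convexity, $|x_j-1|\le\psi(x_j)$. Moreover,
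\[\sum_jq_j\psi(x_j)=\psi(1)=\frac{2uv}{u+v}=\frac{2(\vartheta+1-\vartheta\lambda-1/\lambda)}{\vartheta-1}\le2\tau(\vartheta),\]
and $\psi(x_j)\ge\min\{u,v\}\ge\psi(1)/2$. Using $q_j\ge1/(\vartheta n)$, we obtain
\[\sum_j(p_j-q_j)g_j\le\psi(1)-\sum_jq_j\psi(x_j)(1-|g_j|)\le\psi(1)\left(1-\frac{w(g)}{2\vartheta}\right)\le\tau(\vartheta)\left(2-\frac{w(g)}\vartheta\right).\]
This proves the inequality. Since $K^\top$ is also $\vartheta$-bounded,
\begin{equation}\label{eq:twice}
\osc(K^\top Kg)\le\tau(\vartheta)^2\left(\osc(g)-w(g)/\vartheta\right).
\end{equation}
Taking $g$ to be a top right singular vector of $K-J$ gives $s_1(K)\le\tau(\vartheta)$.
\end{proof}

By Fact~\ref{fact:basic}, a marginal matrix is $\theta^2$-bounded. As $\tau(\theta^2)=\beta$, this proves Theorem~\ref{thm:spectrum}(a).

We will need bounds on singular vectors. If a doubly stochastic matrix $K$ has entries at most $\vartheta/n$, then $(Kg)_i^2\le\sum_jK_{ij}g_j^2\le\vartheta\|g\|^2$, and likewise for $K^\top$. So unit singular vectors $f,g$ of $K-J$ with singular value $s>0$ satisfy
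\begin{equation}\label{eq:bounded}
\|f\|_\infty,\ \|g\|_\infty\le\sqrt\vartheta/s.
\end{equation}

\begin{lemma}\label{lem:second}
For every $\theta>1$ there is $\kappa>0$ such that $s_2(K)\le\tau(\vartheta)-\kappa$ for every $\vartheta\in[\theta,2\theta]$ and every $\vartheta$-bounded matrix $K$, of any size.
\end{lemma}
\begin{proof}
Write $\tau=\tau(\vartheta)\ge\alpha$ and $s_2=s_2(K)$. We may assume $s_2\ge\alpha/2$. By \eqref{eq:bounded}, the top two right singular vectors $g^{(1)},g^{(2)}$ are bounded by $R=2\sqrt{2\theta}/\alpha$.

We claim that some unit vector $g$ in their span has $w(g)\ge w_0$, where $w_0>0$ depends only on $R$. Consider the probability measures $\nu$ on $[-R,R]^2$ with mean zero and identity covariance. They form a compact set in the Wasserstein-$1$ metric. The function
\[\nu\mapsto\sup_{|e|=1}\ \inf_{x,y\in\mathbb R}\int\dist(e\cdot z,\{x,y\})\,d\nu(z)\]
is $1$-Lipschitz in this metric. It is also positive: the support of $\nu$ contains at least three points, and some direction $e$ gives them distinct projections. So it has a positive minimum $w_0$. Applying this to the empirical measure of the points $(g^{(1)}_j,g^{(2)}_j)$ proves the claim.

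Both singular values lie in $[s_2,\tau]$, so $\|K^\top Kg-\tau^2g\|_\infty\le2R(\tau^2-s_2^2)$. Therefore $\osc(K^\top Kg)\ge\tau^2\osc(g)-4R(\tau^2-s_2^2)$. Comparing with \eqref{eq:twice} gives
\[\frac{\alpha^2w_0}{2\theta}\le4R(\tau^2-s_2^2)\le8R(\tau-s_2).\qedhere\]
\end{proof}

\subsection{Reduction to Block Counts}
We now show that the bound $\theta^2$ on cross-ratios improves to about $\theta$ for large blocks.

\begin{lemma}\label{lem:switch}
Let $n$ exceed a sufficiently large absolute constant, let $\theta\le n^{1/10}$, and let $\calS$ be $\gamma$-imperfect. Let $A_1,A_2,B_1,B_2\subseteq[n]$ each have size at least $n^{4/5}/2$, with $A_1\cap A_2=B_1\cap B_2=\emptyset$. With probability at least $1-n^{-2}$, the counts $X_{pq}=|\calS(A_p)\cap B_q|$ are positive and satisfy
\[X_{11}X_{22}\le(1+2n^{-1/8})\,\theta\,X_{12}X_{21}.\]
\end{lemma}
\begin{proof}
Expose the images of $\lfloor n^{4/5}/4\rfloor$ points of $A_p$ one at a time. At every step, at least $n^{4/5}/4$ points of $B_q$ are free. By Fact~\ref{fact:basic}, the next image lies in $B_q$ with conditional probability at least $n^{-3/10}/4$. By a Chernoff bound, all four counts are at least $\sqrt n/40$, except with probability $e^{-\Omega(\sqrt n)}$.

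For a $2\times2$ table $x$, let $x^{(t)}$ be obtained by subtracting $t$ from the diagonal entries and adding $t$ to the other two. Consider triples $(\pi,i,j)$ in which $\pi$ has table $x$, $i\in A_1\cap\pi^{-1}(B_1)$ and $j\in A_2\cap\pi^{-1}(B_2)$. Replacing $\pi$ by $\sigma=\pi^{ij}$ maps them bijectively to the triples in which $\sigma$ has table $x^{(1)}$, $i\in A_1\cap\sigma^{-1}(B_2)$ and $j\in A_2\cap\sigma^{-1}(B_1)$. Hence
\[x_{11}x_{22}\Pr[X=x]\le\theta(x_{12}+1)(x_{21}+1)\Pr[X=x^{(1)}].\]

Let $t=\lceil n^{1/4}\rceil$. Call $x$ bad if $x_{11},x_{22}>t$ and
\[(x_{11}-t)(x_{22}-t)>(1+n^{-1/8})\,\theta\,(x_{12}+t)(x_{21}+t).\]
For bad $x$, applying the previous inequality $t$ times gives $\Pr[X=x]\le(1+n^{-1/8})^{-t}\Pr[X=x^{(t)}]$. The map $x\mapsto x^{(t)}$ is injective, so $X$ is bad with probability $e^{-\Omega(n^{1/8})}$. If $X$ is not bad and all counts are at least $\sqrt n/40$, then its cross-ratio is at most $(1+n^{-1/8})(1+O(n^{-1/4}))\theta$.
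\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spectrum}(b) and (c)]
We may assume that $n$ is large and $\theta\le n^{1/10}$. Otherwise (b) is trivial for large $C$, and (c) only concerns large $n$. Let $M$ be the marginal matrix of $\calS$. Take $\ell=1$ for (b) and $\ell=2$ for (c). We may assume $s_\ell(M)\ge\alpha/2$. By \eqref{eq:bounded}, the left and right singular vectors $f^{(p)},g^{(p)}$ for $p\le\ell$ are bounded by $R=2\sqrt\theta/\alpha$.

\paragraph{Choosing the blocks.}
Let $d=\lfloor n^{1/10}\rfloor$. Sort $[n]$ by $f^{(1)}$ and cut it into $d$ consecutive groups whose sizes differ by at most one. Sort each group by $f^{(\ell)}$ and cut it in the same way into $d$ blocks. Every block has size between $n/(2d^2)$ and $2n/d^2$. Let $P$ be the orthogonal projection that averages a vector over each block.

For each $p\le\ell$, the oscillations of $f^{(p)}$ on the blocks are at most $2R$ each and sum to at most $2Rd$. Hence $\|f^{(p)}-Pf^{(p)}\|^2\le8R^2/d$. Define a second partition and its projection $Q$ from the vectors $g^{(p)}$ in the same way. Since $M-J$ has operator norm at most $1$ and $PJQ=J$,
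\begin{equation}\label{eq:project}
s_p(M)=\langle f^{(p)},(M-J)g^{(p)}\rangle\le\langle f^{(p)},(PMQ-J)g^{(p)}\rangle+6R/\sqrt d.
\end{equation}

\paragraph{Putting things together.}
Let $\Pi$ be the random matrix with $\Pi_{ij}=\mathbf 1[\calS(i)=j]$, and let $K=P\Pi Q$. Then $K$ is doubly stochastic and $\E[K]=PMQ$. If $i$ lies in block $A'$ of the first partition and $j$ lies in block $B'$ of the second, then $K_{ij}=|\calS(A')\cap B'|/(|A'||B'|)$.

The block sizes cancel in cross-ratios. By Lemma~\ref{lem:switch} and a union bound over at most $d^8\le n$ quadruples of blocks, $K$ is $\vartheta$-bounded with probability at least $1-1/n$, where $\vartheta=(1+2n^{-1/8})\theta$. Note that $\tau(\vartheta)\le\alpha+n^{-1/8}$. Sum \eqref{eq:project} over $p\le\ell$, and apply Ky Fan's principle to each realization of $K$. Lemmas~\ref{lem:hopf} and~\ref{lem:second} then give
\[\sum_{p\le\ell}s_p(M)\le\E\Big[\sum_{p\le\ell}s_p(K)\Big]+\frac{12R}{\sqrt d}\le\ell\alpha-(\ell-1)\kappa+O(Rn^{-1/20}).\]
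For $\ell=1$ this is (b). For $\ell=2$ it gives $s_2(M)\le\alpha-\kappa/2+o(1)$, which proves (c).
\end{proof}

\subsection{A Spectral Gap for Every Distortion}
The block argument needs $n$ to be large compared with $\theta$. The following argument loses a constant factor in the gap, but applies to all parameters.

\begin{proof}[Proof of Theorem~\ref{thm:spectrum}(d)]
Let $\calS$ have law $\mu$ and marginal matrix $M$. Choose mean-zero unit vectors $f,g$ with $\langle f,Mg\rangle=s_1(M)$. Define
\[d_i(\pi)=|f_i-g_{\pi(i)}|,\qquad H(\pi)=\sum_id_i(\pi)^2,\qquad\Delta=\E[H(\calS)]=2n(1-s_1(M)).\]
We must show that $\Delta=\Omega(\min\{n^2/\theta,n/\sqrt\theta\})$, so we may assume $\Delta\le n/16$. By Markov's inequality, $G=\{\pi:H(\pi)\le2\Delta\}$ has probability at least $1/2$. Let $h_{ij}=(\min\{d_i,d_j\}^2-\frac12)_+$. Since $\mu(\pi)\le\theta\mu(\pi^{ij})$,
\begin{equation}\label{eq:flow}
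\sum_{\pi\in G}\mu(\pi)\sum_{i\ne j}h_{ij}(\pi^{ij})\le\theta\sum_\sigma\mu(\sigma)\sum_{i\ne j}h_{ij}(\sigma)\,\mathbf 1[\sigma^{ij}\in G].
\end{equation}

For the left side, we have $|f_i-f_j|\le d_i(\pi^{ij})+d_j(\pi)$, and the same holds with $i$ and $j$ exchanged. Therefore
\[h_{ij}(\pi^{ij})\ge\tfrac12(f_i-f_j)^2-d_i(\pi)^2-d_j(\pi)^2-\tfrac12.\]
Since $\sum_{i\ne j}(f_i-f_j)^2=2n^2$, the inner sum is at least $n^2/2-4n\Delta\ge n^2/4$ for $\pi\in G$. So the left side of \eqref{eq:flow} is at least $n^2/8$.

For the right side, suppose $\sigma$ is one swap away from $G$. Then at most $4\Delta+2$ indices $j$ have $d_j(\sigma)^2>1/2$. As $h_{ij}\le d_i^2\,\mathbf 1[d_j^2>1/2]$, the inner sum is at most $(4\Delta+2)H(\sigma)$. We conclude that $n^2/8\le\theta\Delta(4\Delta+2)$, which gives the required bound.
\end{proof}

\section{Conclusion and Discussion}
We determined the worst-case mixing behavior of independent imperfect shufflers in series. A preference for keeping two halves apart sets the depth needed for constant error. A biased sign sets the rate at which very small error is approached, and it destroys the cutoff once $e^\gamma$ is of order $\log^2n$ or larger.

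Several questions remain. We have not determined the limit profile when $e^\gamma=\Theta(\log^2n)$, where the two effects compete. The protocol in Theorem~\ref{thm:privacy}(b) gives different roles to different users, and it would be interesting to know whether protocols with identical randomizers need less depth. Finally, independence of the stages cannot simply be dropped, since one stage could be the inverse of the previous one. We do not know how much dependence can be tolerated.

\appendix
\section{Additional Proofs}\label{app}
\begin{proof}[Proof of Lemma~\ref{lem:block}]
Write $a'=n-a$ and $h=1-Y/N$, so that $T=\sqrt n\,h$. We have $|h|\le1$, $N\ge2n/9$ and $N=n/4-O(1/n)$. The variable $Y(\calU)$ is hypergeometric with mean $N$ and variance $N^2/(n-1)$. Part (b) follows from Fact~\ref{fact:hyper}.

\paragraph{One stage.}
Let $Y=Y(\calB)$, $\bar y=\E[Y]$ and $\bar\alpha=1-\bar y/N$. Reweighting by $\theta^{-Y}$ lowers the mean, so $\bar\alpha\in[0,1]$. By Fact~\ref{fact:hyper}, $\Var Y\le\bar y$. Since $\Pr[Y=y]\propto\binom ay\binom{a'}y\theta^{-y}$,
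\[\theta y^2\Pr[Y=y]=(a-y+1)(a'-y+1)\Pr[Y=y-1].\]
Summing over $y$ gives $\theta\bar y^2+(\theta-1)\Var Y=(a-\bar y)(a'-\bar y)$. It follows that $\sqrt\theta\,\bar y\le n/2-\bar y$ and $\sqrt\theta(\bar y+\frac12)\ge a-\bar y$. So $\bar y$ is within $1/2$ of $n/(2\sqrt\theta+2)$, and $\bar\alpha=\alpha+O(1/n)$.

\paragraph{Moments of the cascade.}
Write $\calB^{(t)}=\calB_t\circ\calB^{(t-1)}$ and $h_t=h(\calB^{(t)})$, with $h_0=1$. Condition on $\sigma=\calB^{(t-1)}$ and on $y=Y(\calB_t)$, and let $z=Y(\sigma)$. By symmetry, the points that $\calB_t$ moves out of $A$ and into $A$ form independent uniform $y$-subsets of $A$ and of its complement. Let $H_1$ and $H_2$ count the points of $\sigma(A)$ in these two subsets. Then
\[Y(\calB^{(t)})=z+H_1-H_2.\]
The variables $H_1,H_2$ are independent and hypergeometric, with means $y(a-z)/a$ and $yz/a'$ and variances at most $y/4$. Thus $h_t$ has conditional mean $(1-y/N)(1-z/N)=h(\calB_t)h_{t-1}$ and conditional variance at most $y/(2N^2)$. Therefore $\E[h_t]=\bar\alpha^t$, and
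\[\Var h_t\le\bar\alpha^2\Var h_{t-1}+\Var h(\calB)+\frac{\bar y}{2N^2}\le\bar\alpha^2\Var h_{t-1}+\frac{7(1-\bar\alpha)}n.\]
By induction $\Var h_t\le7/n$, which proves (a).

\paragraph{The normal limit.}
Let $T_t=\sqrt n\,h_t$, with characteristic function $\varphi_t$. Fix an integer $\ell$, and consider $k-\ell<t\le k$. By (a), $T_{t-1}$ is bounded in $L^2$. Thus $z/a\to1/2$ in probability. The one-stage estimates give $y/a\to(1-\alpha)/2$ and $h(\calB_t)\to\alpha$ in probability.

Under the conditioning above, Fact~\ref{fact:hyper} expresses $T_t-h(\calB_t)T_{t-1}$ as a sum of independent centered variables bounded by $\sqrt n/N$. By the hypergeometric variance formula, its variance tends in probability to $1-\alpha^2$. The central limit theorem gives, for each fixed $u$,
\[\varphi_t(u)=e^{-u^2(1-\alpha^2)/2}\varphi_{t-1}(\alpha u)+o(1).\]
Iterating, $\varphi_k(u)=e^{-u^2(1-\alpha^{2\ell})/2}\varphi_{k-\ell}(\alpha^\ell u)+o(1)$. By (a), $\alpha^\ell T_{k-\ell}$ has mean $\lambda+o(1)$ and variance at most $7\alpha^{2\ell}$. Letting $n\to\infty$ and then $\ell\to\infty$ gives $\varphi_k(u)\to e^{iu\lambda-u^2/2}$, which proves (c).
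\end{proof}

Lemma~\ref{lem:pairs} uses the following special case of the main result of \cite{BEGI25}.

\begin{theorem}[\cite{BEGI25}]
Fix a function $F$ of two arguments from finite sets. For every security parameter $s$, there are an abelian group $\mathbb G$ with $\log|\mathbb G|\le\mathrm{poly}(s)$ and independently randomized encodings $E_1,E_2$ into $\mathbb G$ with the following properties for all $x,x'$. The value $F(x,x')$ can be decoded from $E_1(x)+E_2(x')$ with error probability $s^{-\omega(1)}$. This sum can be simulated from $F(x,x')$ up to total variation distance $s^{-\omega(1)}$.
\end{theorem}

\begin{proof}[Proof of Lemma~\ref{lem:pairs}]
Take $s=n^{o(1)}$, with the exponent tending to zero slowly enough that both errors are $n^{-\omega(1)}$. Each matched user splits its encoding into $t$ uniform additive shares. It sends one share per round, labeled with the name of its pair. The analyzer adds the shares with each label and decodes. This does not depend on the order of the messages.

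For the simulation, we use the argument of \cite{IKOS06}. With uniform shufflers, the view can be generated from the following data for each pair: the list $w=(w_{j,0},w_{j,1})_{j\le t}$ of its two shares in each round, in a uniformly random order. Suppose first that the two summands $y,y'$ are independent and uniform in $\mathbb G$. Then $w$ is uniform, and $y=\sum_jw_{j,c_j}$ for an independent uniform $c\in\{0,1\}^t$. The maps $c\mapsto\sum_jw_{j,c_j}$ form a universal hash family. By the leftover hash lemma, $(w,y)$ is within $\sqrt{|\mathbb G|2^{-t}}$ of uniform.

Now fix $y$ and the total $y+y'$ of the entries of $w$. This is an event of probability $|\mathbb G|^{-2}$ under both laws. So for any fixed summands, $w$ is within $|\mathbb G|^{5/2}2^{-t/2}$ of a uniform list with total $y+y'$. A suitable $t=O(\log|\mathbb G|+\log^2n)=n^{o(1)}$ makes this error $n^{-\omega(1)}$. The total can in turn be simulated from the value of $F$. Summing the errors over at most $n$ pairs completes the proof.
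\end{proof}

\end{document}
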